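# A non-Gaussian Bernstein–von Mises theorem for the Bayesian exponentially tilted empirical likelihood with heavy-tailed weights

Claude

*Autonomous unpublished manuscript*

## Summary

Inverse probability weights can have heavy tails, whereas the Bernstein–von Mises theorem of Yiu, Goudie & Tom (2020) requires a smooth estimating function with exponential moments. For exactly identified moment conditions of fixed dimension and independent, identically distributed data, we replace its normal approximation by an explicit non-Gaussian density. Under identification, envelope and local Hölder conditions, the posterior lies within a polynomially small total variation distance of this density. Subject to a trade-off between tails and smoothness, the estimating function may be discontinuous, may have infinite variance and need not belong to any domain of attraction. Neither the trade-off nor the exponent of the rate can be improved under these conditions. In the smoothest case covered, two moments give the rate $n^{-1/2}$. Up to the same error, the distance from the posterior to the nearest normal distribution has exactly the order of a statistic measuring skewness and leverage. We evaluate this order for the Hájek estimator when the sampling probabilities have a power-law lower tail. We also show that the original theorem holds with three of its four assumptions deleted.

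**Keywords:** Bernstein–von Mises theorem; Exponentially tilted empirical likelihood; Heavy tail; Inverse probability weighting; Leverage; Positivity.

## 1 Introduction

When sampling probabilities are not bounded away from zero, a few individuals can account for much of a weighted estimating equation. Weighted estimators may then converge slowly and have non-normal limits (Khan & Tamer, 2010; Ma & Wang, 2020). A prior is an appealing remedy for such instability, so it is important to know how posteriors built from these equations behave.

Yiu et al. (2020) applied the Bayesian exponentially tilted empirical likelihood of Schennach (2005) to unequal probability sampling. Extending Chib et al. (2018), they proved that the posterior approaches a normal distribution centred at the M-estimator. Their Theorem 2 assumes a compact parameter space, an estimating function with a Lipschitz second derivative, and exponential moments. It gives no rate.

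Related work has relaxed some of these conditions. Zhao et al. (2020) allowed nondifferentiable estimating functions in Bayesian empirical likelihood for surveys. Tang & Yang (2022) treated a penalized posterior for smooth and nonsmooth losses, with total variation rate $(n^{-1}\log n)^{1/2}$ in the smooth case. Kim et al. (2023) studied a regularized likelihood, assuming differentiability, more than three moments and a separation condition. Zhao & Tang (2026) obtained finite-sample bounds for subsampled posteriors with possibly discontinuous moment functions. Fang & Mukerjee (2006) and Zhong & Ghosh (2016) derived higher-order expansions. Several of these papers cover overidentified models, which we do not. All of them concern the regular regime, with finite variance and a Gaussian leading term. For infinite variance, Peng (2004) constructed frequentist empirical likelihood intervals for a mean.

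In this paper we give one approximation that covers both regimes, and determine the optimal exponent of its error under our assumptions. The main tool is a deterministic Lipschitz bound for the likelihood, which holds even when one observation dominates the sample and even at the boundary of the convex hull. Together with a two-sided estimate of how far the approximating density is from normal, it gives the order of the error in the classical Bernstein–von Mises theorem. It also gives a correction to the posterior mean and, for regularly varying tails of index between one and two, the random limit of the posterior.

Some ingredients are borrowed. The function $K$ defined below is the cumulant generating function of a Poisson-weighted sum, as in the limit of the bootstrap under infinite variance (Athreya, 1987; Knight, 1989). Hjort et al. (2009, §6.1) noted that non-negligible summands give the empirical likelihood ratio a nonstandard limit. Our tail bound uses the duality described by Owen (2001). We split the parameter space as in Chernozhukov & Hong (2003), and integrate pointwise probability bounds as in Schwartz (1965). Local envelope conditions like ours appear in Chen et al. (2003). Proofs are in the Supplementary Material, which follows §4.

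## 2 Proposal

### 2.1 Exponentially tilted empirical likelihood

Let $D,D_1,\ldots,D_n$ be independent with distribution $P_0$. Let $g(d,\theta)\in\mathbb R^m$ be jointly measurable, with $\theta$ in a Borel set $\Theta\subset\mathbb R^m$, and write $|\cdot|$ for the Euclidean norm.

For $z=(z_1,\ldots,z_n)$, let $p_1,\ldots,p_n$ be the probabilities of maximum entropy subject to $\sum p_iz_i=0$. Put $\mathcal L(z)=\prod np_i$, or $\mathcal L(z)=0$ if the constraint is infeasible. The exponentially tilted empirical likelihood is
$$L_n(\theta)=\mathcal L\{g(D_1,\theta),\ldots,g(D_n,\theta)\}.$$

An array is a finite or infinite sequence $x=(x_i)$ in $\mathbb R^m$ with $\|x\|^2=\sum|x_i|^2<\infty$. If $x$ spans $\mathbb R^m$, the function
$$K_x(t)=\sum_i\varphi(t^{\rm T}x_i),\qquad \varphi(a)=e^a-1-a,$$
is strictly convex. Define
$$\ell_x(v)=\begin{cases}\exp\{-K_x(t)\},&\text{if }\nabla K_x(t)=v,\\ 0,&\text{if no such }t\text{ exists},\end{cases}\qquad f_x=\frac{\ell_x}{\int\ell_x}.$$
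For invertible $A$, we have $\ell_{Ax}(Av)=\ell_x(v)$ and $\mathcal L(Az)=\mathcal L(z)$. An array $y$ is standardized if $\sum y_iy_i^{\rm T}=I$.

The first two results are deterministic. Their positive constants $c$ and $C$ depend only on $m$, and $C_k$ depends only on $m$ and $k$.

**Proposition 1.** (i) *Both $\ell_x$ and $\mathcal L$ are at most $1$. For spanning $x$ and nonzero $z$,*
$$\ell_x(v)\le\exp\Big(\frac14-\frac{|v|}{2\|x\|}\Big),\qquad \mathcal L(z)\le\exp\Big(\frac14-\frac{|\sum z_i|}{2\|z\|}\Big).$$

(ii) *If $y$ is standardized and $\delta=\|z-y\|+|w-v|\le1/4$, then*
$$|\ell_z(w)-\ell_y(v)|\le C\delta e^{-c|v|}.$$

(iii) *If, in addition, the arrays have length $n$ and $w=-\sum z_i$, then*
$$|\mathcal L(z)-\ell_y(v)|\le C(\delta+n^{-1})e^{-c|v|}.$$

Write $p_{a,\Sigma}$ for the $N(a,\Sigma)$ density. For standardized $y$, let
$$\rho(y)=\Big|\sum_i y_i\otimes y_i\otimes y_i\Big|+\sum_i|y_i|^4 .$$

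**Proposition 2.** *For every standardized array $y$ and every $k\ge0$,*
$$\int(1+|v|)^k\Big|f_y(v)-p_{0,I}(v)\Big\{1+\frac13\sum_i(v^{\rm T}y_i)^3\Big\}\Big|\,{\rm d}v\le C_k\sum_i|y_i|^4, \tag{1}$$
$$c\rho(y)\le\inf_{a,\Sigma}\int|f_y-p_{a,\Sigma}|\le\int|f_y-p_{0,I}|\le C\rho(y). \tag{2}$$

Let $\mu(\theta)=E\{g(D,\theta)\}$, assumed to exist on $\Theta$, and let $X=g(D,\theta_0)$. For a function $H\ge0$, define
$$\|H\|_{(r)}=\sup_{x>0}x\,{\rm pr}\{H(D)>x\}^{1/r}\quad(1<r<2),\qquad \|H\|_{(2)}=[E\{H(D)^2\}]^{1/2}.$$
In both cases $\|H\|_{(r)}\le[E\{H(D)^r\}]^{1/r}$.

**Assumption 1.** There are $r\in(1,2]$ and $c_0>0$ for which the following hold.

(i) The set $\Theta$ contains the closed ball of radius $c_0$ about $\theta_0$. The function $\mu$ vanishes at $\theta_0$, has derivative $G_0$ there, and satisfies $|\mu(\theta)|\ge c_0\min(1,|\theta-\theta_0|)$ on $\Theta$.

(ii) The distribution of $X$ is not concentrated on a proper linear subspace.

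(iii) There is $F$ with $\|F\|_{(r)}<\infty$ such that $|g(d,\theta)|\le F(d)\{1+|\mu(\theta)|\}$ for all $\theta\in\Theta$.

Part (i) says that the root is well separated and $G_0$ is invertible. The factor in braces in (iii) accommodates unbounded parameter spaces. These conditions already localize the likelihood.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $B_n=\{\theta:|\theta-\theta_0|\le n^{1/r-1}(\log n)^5\}$. If $p$ is a probability density on $\Theta$ with a finite moment of order $k\ge0$, then for every $a>0$,*
$$\int_{\Theta\setminus B_n}(1+|\theta|)^kL_n(\theta)p(\theta)\,{\rm d}\theta=O_p(n^{-a}).$$

### 2.2 Bayesian exponentially tilted empirical likelihood

Throughout, the prior is a Lebesgue probability density $p$ with $p(\theta_0)>0$. The posterior $p_n(\theta)\propto L_n(\theta)p(\theta)$ is extended by zero outside $\Theta$. Put
$$X_i=g(D_i,\theta_0),\quad S_n=\sum_{i=1}^nX_i,\quad V_n=\sum_{i=1}^nX_iX_i^{\rm T},\quad y_i=V_n^{-1/2}X_i,$$
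$$\tilde\theta_n=\theta_0-(nG_0)^{-1}S_n,\qquad v_n(\theta)=nV_n^{-1/2}G_0(\tilde\theta_n-\theta).$$
Our approximation and its error are
$$q_n(\theta)\propto\ell_y\{v_n(\theta)\},\qquad \mathcal E_{n,k}=\int_{\mathbb R^m}\{1+|v_n(\theta)|\}^k|p_n(\theta)-q_n(\theta)|\,{\rm d}\theta .$$
Under the hypotheses below, these objects are defined with probability approaching 1. We use either of two local conditions.

**Assumption 2.** There are $s\in[r,2]$, $\kappa\in(0,1]$ and $C_0>0$ for which the following hold.

(i) We have $\|V_n^{-1}\|_{\rm op}=O_p(n^{-2/s})$.

(ii) For each $\delta\le c_0$ there is $H_\delta$, with $\|H_\delta\|_{(r)}\le C_0\delta^\kappa$, such that $|g(d,\theta)-g(d,\theta_0)|\le H_\delta(d)$ whenever $|\theta-\theta_0|\le\delta$.

(iii) For $|\theta-\theta_0|\le c_0$,
$$|\mu(\theta)-G_0(\theta-\theta_0)|\le C_0|\theta-\theta_0|^{1+\kappa},\qquad |p(\theta)-p(\theta_0)|\le C_0|\theta-\theta_0|^\kappa .$$

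(iv) The exponent $\eta=\kappa(1-1/r)-(1/r-1/s)$ is positive.

Part (i) always holds with $s=2$. To see this, use Assumption 1(ii) and the law of large numbers for $X_iX_i^{\rm T}1(|X_i|\le M)$ with $M$ large. Thus, when $\kappa=1$, any $r>4/3$ is allowed without further information about the tails. When $s=r$, any $r>1$ and $\kappa>0$ are allowed.

**Assumption 3.** On a neighbourhood of $\theta_0$, $|g(\cdot,\theta)|$ is dominated by a square-integrable function. As $\theta\to\theta_0$, $g(D,\theta)\to X$ in probability and $p(\theta)\to p(\theta_0)$.

**Theorem 2.** *Suppose that Assumption 1 holds and the prior has a finite moment of order $k\ge0$.*

(i) *Under Assumption 2,*
$$\mathcal E_{n,k}=O_p(\varepsilon_n),\qquad \varepsilon_n=\begin{cases}n^{-\eta},&s=r,\\ n^{-\eta}\log n,&s>r.\end{cases}$$

(ii) *Under Assumption 3, $\mathcal E_{n,k}=o_p(1)$. This remains true with $q_n$ replaced by $p_{\tilde\theta_n,\Sigma_0/n}$, where $\Sigma_0=G_0^{-1}E(XX^{\rm T})G_0^{-\rm T}$.*

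Neither part requires an entropy condition or a root of the sample estimating equation. With $r=2$ and $\kappa=1$, part (i) gives the rate $n^{-1/2}$ without a third moment.

Part (ii) contains the theorem of Yiu et al. (2020). Their Assumption 1 requires a compact parameter space, a unique interior root, continuity of $g$, a square-integrable envelope, an integrably dominated continuous derivative near $\theta_0$, and nonsingularity of $G_0$ and ${\rm var}(X)$. It implies our Assumption 1 with $r=2$ and, for their continuous prior, our Assumption 3. It also gives the usual expansion $\hat\theta_n=\tilde\theta_n+o_p(n^{-1/2})$ for the M-estimator. Taking $k=0$ and $k=1$ therefore proves their Theorems 2 and 3 without their Assumptions 2–4.

Centring at the M-estimator is also possible under heavy tails.

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold, and that $|g(d,\theta)-g(d,\theta')|\le\Lambda(d)|\theta-\theta'|$ near $\theta_0$, with $\|\Lambda\|_{(r)}<\infty$. If $\hat\theta_n$ is a consistent root of $\sum g(D_i,\theta)=0$, then $v_n(\hat\theta_n)=O_p(n^{-\eta})$, and $\hat\theta_n$ may replace $\tilde\theta_n$ in Theorem 2(i).*

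The next result shows that the exponent $\eta$ is optimal and that Assumption 2(iv) cannot be weakened.

**Proposition 4.** *For any $1<r\le s\le2$ and $\kappa\in(0,1]$, there is a model with $m=2$, satisfying Assumptions 1 and 2(i)–(iii), in which $\mathcal E_{n,0}$ is not $o_p\{\min(1,n^{-\eta})\}$.*

We can now measure the error of the best normal approximation,
$$\mathcal N_n=\inf_{a,\Sigma}\int|p_n-p_{a,\Sigma}|.$$
Let $\rho_n=\rho(y)$ and $\Sigma_n=n^{-2}G_0^{-1}V_nG_0^{-\rm T}$. The leverage of observation $i$ is $h_i=|y_i|^2$.

**Theorem 3.** *Under Assumptions 1 and 2, with $c$ and $C$ depending only on $m$,*
$$c\rho_n-O_p(\varepsilon_n)\le\mathcal N_n\le\int|p_n-p_{\tilde\theta_n,\Sigma_n}|\le C\rho_n+O_p(\varepsilon_n).$$
*If the prior has a finite mean, the posterior mean $\theta_n^*$ satisfies*
$$nV_n^{-1/2}G_0\Big\{\theta_n^*-\theta_0+(nG_0)^{-1}\sum_{i=1}^n(1+h_i)X_i\Big\}=O_p\Big(\sum_{i=1}^nh_i^2+\varepsilon_n\Big).$$

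To this order, the posterior mean multiplies the contribution of observation $i$ by $1+h_i$. It thus gives extreme observations more influence than $\tilde\theta_n$ does. Also, $\max h_i^2\le\rho_n\le2m\max h_i^{1/2}$, so $\mathcal N_n=o_p(1)$ precisely when $\max h_i=o_p(1)$. This is the quadratic negligibility condition studied by Maller (1993).

For regularly varying tails, the posterior has a random limit. Suppose that
$$n\,{\rm pr}(X/a_n\in\cdot)\to\nu \tag{3}$$
on continuity sets bounded away from the origin, where $a_n\to\infty$. Here $\nu$ is finite on such sets, is not concentrated on a hyperplane, and satisfies $\nu(tB)=t^{-\alpha}\nu(B)$ for some $\alpha\in(1,2)$. Let $\xi$ be the array of points of a Poisson process with intensity $\nu$, and let
$$S=\lim_{\delta\downarrow0}\Big\{\sum_j\xi_j1(|\xi_j|>\delta)-\int_{|x|>\delta}x\,\nu({\rm d}x)\Big\}.$$

**Theorem 4.** *Under Assumptions 1 and 2 and condition (3), the posterior density of $a_n^{-1}nG_0(\theta_0-\theta)$ converges in distribution, as an element of $L^1(\mathbb R^m)$, to $f_\xi(\cdot-S)$. Almost surely this density is not normal.*

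### 2.3 Design setting

Let $R$ indicate whether $Z$ is observed, let $\pi={\rm pr}(R=1\mid W)$, and suppose that $R$ and $Z$ are independent given the design variables $W$. The estimating function is $g=Ru(Z,\theta)/\pi$. We assume $\pi>0$ almost surely, but impose no positive lower bound. For $U\ge0$,
$$E[\{RU(Z)/\pi\}^r]=E\{U(Z)^r\pi^{1-r}\},$$
so the envelope conditions can be checked from negative moments of $\pi$. In the examples, the prior is Lipschitz near $\theta_0$ and $s=2$.

*Example 1 (Outcome mean).* Let $u=Y-\theta$ and $\Theta=\mathbb R$, with $Y$ nondegenerate. Suppose that $E\{(1+|Y|)^r\pi^{1-r}\}<\infty$ for some $r\in(4/3,2]$. Taking $H_\delta=\delta R/\pi$ gives Theorem 2(i) with $\kappa=1$ and $\eta=3/2-2/r$.

*Example 2 (Outcome quantile).* Let $u=1(Y\le\theta)-\tau$. Suppose that $Y$ has a uniformly bounded conditional density given $W$, and a marginal density that is positive and Lipschitz near $\theta_0$. Suppose also that $E(\pi^{1-r})<\infty$ for some $r\in(2^{1/2},2]$. Taking $H_\delta=R\,1(|Y-\theta_0|\le\delta)/\pi$ gives Theorem 2(i) with $\kappa=1/r$ and $\eta=1/2-1/r^2$.

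### 2.4 Observational setting

When $\pi$ is unknown, Yiu et al. (2020, §2.4) stack the equations for two working models with a doubly robust equation for the target $\gamma$. Marginalization cannot increase total variation distance, so their Theorem 4 also holds without their Assumptions 2–4.

If the stacked function satisfies our Assumptions 1 and 2, the posterior of $\gamma$ is within $O_p(\varepsilon_n)$ of the corresponding marginal of $q_n$. That marginal concentrates within $O_p(n^{1/r-1})$ of the population root, which is the true value when either working model is correct. Double robustness of the posterior therefore extends to these models even when the variance is infinite.

Removing exponential moments matters in the design of Kang & Schafer (2007), which Yiu et al. use for simulation. With correct working models, the doubly robust function contains the term $R\epsilon/\pi$, where $\epsilon$ is independent standard normal noise and $1/\pi-1$ is lognormal. This function has all polynomial moments but no exponential moment, so their Assumption 4 fails.

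## 3 Application

Consider the Hájek estimating function $g=R(Y-\theta)/\pi$ for a binary outcome. Let $\Theta=[0,1]$ and $\theta_0\in(0,1)$, with a prior that is positive and Lipschitz near $\theta_0$. Suppose that, as $x\downarrow0$, ${\rm pr}(Y=1\mid\pi=x)$ converges and
$${\rm pr}(\pi\le x)\sim bx^\beta,\qquad b,\beta>0 .$$
A random sequence has exact order $b_n$ if its ratio to $b_n$ and the reciprocal of that ratio are both $O_p(1)$.

**Corollary 1.** *In this setting, the two approximations have the following errors.*

| Lower tail of $\pi$ | Error $\mathcal E_{n,0}$ of $q_n$ | Error $\mathcal N_n$ of the best normal density |
|---|---|---|
| $0<\beta<1$ | $O_p\{n^{-\beta/(1+\beta)}\}$ | exact order $1$ |
| $\beta=1$ | $O_p(n^{-a})$ for every $a<1/2$ | exact order $(\log n)^{-3/2}$ |
| $1<\beta<2$ | $O_p(n^{-1/2})$ | exact order $n^{3/(1+\beta)-3/2}$ |
| $\beta>2$ | $O_p(n^{-1/2})$ | $O_p(n^{-1/2})$ |

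The second row includes uniformly distributed sampling probabilities. There the posterior becomes normal only at a logarithmic rate, while $q_n$ is accurate at nearly the parametric rate. The third row shows that $q_n$ can beat every normal density by a power of $n$ even when the variance is finite.

## 4 Discussion

Our results describe the shape of the posterior, and do not restore nominal coverage when the limit is non-normal. Take $m=1$ in Theorem 4, with $\nu(x,\infty)=x^{-\alpha}$ and no mass on the negative half-line. By Theorem 2 and Proposition 1(i), an equal-tailed credible interval lies in $\{|v_n(\theta)|\le C\}$ with probability approaching 1, where $C$ depends only on its level. Its asymptotic coverage is therefore at most ${\rm pr}(|S|\le C\|\xi\|)$. This bound tends to zero as $\alpha\downarrow1$, because the compensator $\alpha/(\alpha-1)$ of the points exceeding 1 diverges while $\|\xi\|$ and the rest of $S$ remain tight.

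We have not determined whether the logarithm in Theorem 2(i) is needed when $s>r$. Overidentified models and dependent selection indicators also lie outside our results.

## Supplementary Material

### S1 Proof of Proposition 1

Since $\varphi(a)\ge a^2/(2+|a|)$, every square-summable real sequence satisfies
$$\sum\varphi(a_i)\ge\Big(\sum a_i^2\Big)^{1/2}-2. \tag{S1}$$

*Part* (i). Suppose that $\omega_i>0$ and $\sum(\omega_i-1)x_i=v\ne0$. Put $b_i=-v^{\rm T}x_i/(2|v|\,\|x\|)$, so that $\sum b_i^2\le1/4$. The inequalities $\log a\le a-1$ and $\log(1+b)\ge b-b^2$, the latter for $|b|\le1/2$, give
$$\varphi(\log\omega_i)\ge\log(1+b_i)-b_i\omega_i\ge-b_i^2-b_i(\omega_i-1).$$
Hence $\sum\varphi(\log\omega_i)\ge|v|/(2\|x\|)-1/4$. The sum is also nonnegative.

For $\ell_x$, take $\omega_i=\exp(t^{\rm T}x_i)$. For $\mathcal L(z)>0$, take $\omega_i=np_i$, so that $\sum(\omega_i-1)z_i=-\sum z_i$ and $\sum\varphi(\log\omega_i)=-\log\mathcal L(z)$.

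*Part* (ii). For $\sigma\in[0,1]$, put
$$d=z-y,\qquad x=y+\sigma d,\qquad b=v+\sigma(w-v),\qquad \ell(\sigma)=\ell_x(b).$$
Then $\|x\|\le m^{1/2}+1/4$. The triangle inequality and (S1) give
$$\sum(t^{\rm T}x_i)^2\ge\tfrac9{16}|t|^2,\qquad K_x(t)\ge\tfrac34|t|-2. \tag{S2}$$

By the implicit function theorem, $O=\{\sigma:\ell(\sigma)>0\}$ is relatively open, and the solution $t=t(\sigma)$ of $\nabla K_x(t)=b$ is continuously differentiable on $O$. Suppose that $\sigma_j\to\sigma$ with $\ell(\sigma_j)$ bounded away from zero. Then $t(\sigma_j)$ is bounded by (S2), and any limit point solves the equation at $\sigma$, so $\sigma\in O$. Thus $\ell$ is continuous on $[0,1]$, and it suffices to bound its derivative on $O$.

Write $\omega_i=\exp(t^{\rm T}x_i)$, $K=K_x(t)$ and $H=\sum\omega_ix_ix_i^{\rm T}$. Differentiating in $\sigma$ gives
$$Ht'=w-v-\sum(\omega_i-1)d_i-\sum\omega_i(t^{\rm T}d_i)x_i,\qquad K'=b^{\rm T}t'+\sum(\omega_i-1)t^{\rm T}d_i. \tag{S3}$$
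The matrix $H$ can be nearly singular, but only when some weight is small. That weight is also a factor of the likelihood, and the two effects cancel.

To make this precise, let $\omega_*=\min(1,\inf\omega_i)$. If $\omega_*<1$ the infimum is attained, since $\omega_i\to1$ for an infinite array. Let $K_*=K-\varphi(\log\omega_*)\ge0$, which is $K$ with at most one term removed. Then
$$e^{-K}\le\omega_*e^{1-K_*},\qquad H\succeq\omega_*I/2 .$$

We have $(\omega-1)^2\le C\{\varphi(\log\omega)+\varphi(\log\omega)^2\}$ for all $\omega>0$, and the removed term has $|\omega_*-1|\le1$. Therefore
$$\Big\{\sum(\omega_i-1)^2\Big\}^{1/2}+\sup_i\omega_i+|b|\le C(1+K_*), \tag{S4}$$
where the bound on $b=\sum(\omega_i-1)x_i$ uses the Cauchy–Schwarz inequality. By (S2),
$$|t|\le C(1+K_*-\log\omega_*)\le C(1+K_*)\omega_*^{-1/2}.$$
The Cauchy–Schwarz inequality with weights $\omega_i$ now gives
$$\Big|b^{\rm T}H^{-1}\sum\omega_i(t^{\rm T}d_i)x_i\Big|\le(b^{\rm T}H^{-1}b)^{1/2}\Big\{\sum\omega_i(t^{\rm T}d_i)^2\Big\}^{1/2}\le\frac{C\delta(1+K_*)^3}{\omega_*}.$$
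By (S4), the other contributions to $K'$ in (S3) are at most $C\delta(1+K_*)^2/\omega_*$. Consequently
$$|\ell'(\sigma)|=e^{-K}|K'|\le C\delta(1+K_*)^3e^{-K_*}\le C\delta e^{-c|v|},$$
where the last step uses (S4) and $|b-v|\le1/4$.

*Part* (iii). By (ii), it suffices to prove that $|\mathcal L(z)-\ell_z(w)|\le Cn^{-1}e^{-c|w|}$. This follows from (i) if $|w|^2>n/4$, so assume $|w|^2\le n/4$.

By Lagrange multipliers and concavity of the entropy, $\mathcal L(z)>0$ exactly when $\sum\exp(t^{\rm T}z_i)z_i=0$ has a solution, and then $p_i\propto\exp(t^{\rm T}z_i)$. This equation is $\nabla K_z(t)=w$, so $\mathcal L(z)$ and $\ell_z(w)$ vanish together.

Suppose that both are positive. Put $A=-\log\mathcal L(z)$, $K=K_z(t)$ and $J=t^{\rm T}w-K$. Convexity and $K\ge0$ give $0\le J\le|t||w|$. Since $\sum\exp(t^{\rm T}z_i)=n-J$,
$$K-A=-J-n\log(1-J/n)\ge0 .$$
This is at most $J^2/n$ when $J\le n/2$. In every case, therefore,
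$$0\le e^{-A}-e^{-K}\le e^{-A}\min(1,K-A)\le4n^{-1}e^{-A}|t|^2|w|^2. \tag{S5}$$

The numbers $\log(np_i)$ differ from $t^{\rm T}z_i$ by a common constant, so (S2) gives
$$\sum\{\log(np_i)\}^2\ge\sum(t^{\rm T}z_i)^2-(t^{\rm T}w)^2/n\ge|t|^2/4 .$$
Thus $|t|\le2(A+2)$ by (S1), while $|w|\le C(1+A)$ by (i). The right-hand side of (S5) is at most $Cn^{-1}(1+A)^4e^{-A}\le Cn^{-1}e^{-c|w|}$. ∎

### S2 Proof of Proposition 2

Write $K=K_y$. If $\nabla^2K\succeq e^{-1}I$ on the unit ball about $t_0$, and $|\nabla K(t_0)-v|<e^{-1}$, then
$$\nabla K(t)=v\ \text{ has a solution with }\ |t-t_0|\le e\,|\nabla K(t_0)-v|. \tag{S6}$$
Indeed, on this ball,
$$\{\nabla K(t)-v\}^{\rm T}(t-t_0)\ge e^{-1}|t-t_0|^2-|\nabla K(t_0)-v|\,|t-t_0|.$$
So the minimizer of $K(t)-v^{\rm T}t$ over the ball is interior and satisfies the bound.

Since $|y_i|\le1$, we have $e^{-1}I\preceq\nabla^2K(t)\preceq eI$ for $|t|\le1$. By (S6), the image $U$ of the unit ball under $\nabla K$ contains $\{|v|<1/e\}$. Also $U\subset\{|v|\le e\}$, and $\ell_y\ge e^{-2}$ on $U$. Together with Proposition 1(i), this gives
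$$c\le\int\ell_y\le C,\qquad f_y(v)\le C\exp\{-|v|/(2m^{1/2})\}. \tag{S7}$$

*Proof of* (1). Let $h=\sum|y_i|^4$. By (S7), we may assume that $h$ is smaller than a suitable constant. The cubic form $P(t)=\sum(t^{\rm T}y_i)^3/6$ has coefficients $O(h^{1/2})$, because $\sum|y_i|^3\le(mh)^{1/2}$.

Put $R=4m^{1/2}\log(1/h)$. For $|t|\le R+2$ we have $|t^{\rm T}y_i|\le(R+2)h^{1/4}\le1$. On this ball, $\nabla^2K\succeq e^{-1}I$ and
$$K(t)=\tfrac12|t|^2+P(t)+O(h|t|^4),\qquad \nabla K(t)=t+\nabla P(t)+O(h|t|^3).$$

For $|v|\le R$, take $t_0=v-\nabla P(v)$. Then $\nabla K(t_0)-v=O\{h(1+|v|)^3\}$, so (S6) gives a solution $t=t_0+O\{h(1+|v|)^3\}$. Using $v^{\rm T}\nabla P(v)=3P(v)$, we obtain
$$K(t)=\tfrac12|v|^2-2P(v)+O\{h(1+|v|)^4\},$$
and hence
$$\ell_y(v)=e^{-|v|^2/2}\big[1+2P(v)+O\{h(1+|v|)^6\}\big].$$
By (S7), the region $|v|>R$ contributes $O(h)$ to the weighted integrals. As $P$ is odd, $\int\ell_y=(2\pi)^{m/2}+O(h)$. This proves (1), which implies the upper bound in (2).

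*The lower bound in* (2). Suppose that it fails. Then there are standardized arrays, with associated $K_j,\ell_j,f_j,\rho_j,U_j$, and normal densities $N_j$ such that
$$\int|f_j-N_j|=o(\rho_j).$$
The $\rho_j$ are positive and bounded. By (S7), the $N_j$ are tight and all their weak limit points have densities. Their parameters therefore remain in a compact set of means and nonsingular covariance matrices. In particular, the $N_j$ are uniformly bounded below on $\{|v|\le e\}$.

Define $\psi_j$, and polynomials $Q_j$ of degree at most two, by
$$K_j(t)=\tfrac12|t|^2+\rho_j\psi_j(t),\qquad -\log\Big\{N_j(v)\int\ell_j\Big\}=\tfrac12|v|^2+\rho_jQ_j(v).$$
Both densities are bounded below on $U_j$, so $\int_{U_j}|\log f_j-\log N_j|=o(\rho_j)$. Substitute $v=\nabla K_j(t)$, whose Jacobian determinant lies in $[e^{-m},e^m]$, and divide by $\rho_j$. This gives
$$\int_{|t|\le1}\Big|\psi_j-t^{\rm T}\nabla\psi_j-\tfrac12\rho_j|\nabla\psi_j|^2-Q_j(t+\rho_j\nabla\psi_j)\Big|\,{\rm d}t\to0. \tag{S8}$$

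By Taylor's theorem and the definition of $\rho_j$, each derivative of $\psi_j$ is bounded on the unit ball, uniformly in $j$. Those of order at most two vanish at the origin, and
$$|\nabla^3\psi_j(0)|+\sum_{a,b}\partial_a^2\partial_b^2\psi_j(0)=1. \tag{S9}$$
Since every $U_j$ contains a fixed ball, (S8) also bounds the coefficients of $Q_j$. Along a subsequence, $\rho_j\to\rho\ge0$, $Q_j\to Q$, and $\psi_j\to\psi$ with all derivatives. The limits satisfy
$$\psi-t^{\rm T}\nabla\psi-\tfrac12\rho|\nabla\psi|^2=Q(t+\rho\nabla\psi).$$

The left-hand side is $O(|t|^3)$ and $t+\rho\nabla\psi=t+O(|t|^2)$, so $Q=0$. By (S9), the first nonzero homogeneous Taylor term of $\psi$ has degree $l\in\{3,4\}$. Since $|\nabla\psi|^2=O(|t|^{2l-2})$ and $2l-2>l$, the term of degree $l$ on the left is $1-l$ times this nonzero term. This is a contradiction. ∎

### S3 Proof of Theorem 1

**Lemma S1.** *Let $\zeta_i=\zeta(D_i)\in\mathbb R^m$, where $|\zeta|\le H$, and put*
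$$\Gamma=\Big|\sum(\zeta_i-E\zeta_i)\Big|+\Big(\sum|\zeta_i|^2\Big)^{1/2}.$$
*Suppose that $\tau>0$ satisfies $nE\{|\zeta|^21(H\le\tau)\}\le\tau^2$ and $nE\{H1(H>\tau)\}\le\tau$. Then, with constants depending only on $m$,*
$${\rm pr}\{\Gamma>x\tau,\ \max_iH(D_i)\le\tau\}\le Ce^{-cx}\qquad(x>0).$$
*The hypotheses hold if $\tau\ge Mn^{1/r}\|H\|_{(r)}$ and $M$ exceeds a constant depending on $r$. In that case ${\rm pr}\{\max_iH(D_i)>\tau\}\le M^{-r}$.*

*Proof.* Let $\bar\zeta_i=\zeta_i1\{H(D_i)\le\tau\}/\tau$. Since $e^a\le1+a+a^2$ for $|a|\le1$, for each coordinate $j$ we have
$$E\exp\Big\{\pm\sum_i(\bar\zeta_{ij}-E\bar\zeta_{ij})\Big\}\le e,\qquad E\exp\Big(\sum_i|\bar\zeta_i|^2\Big)\le e^2 .$$
When $\max_iH(D_i)\le\tau$,
$$\Gamma/\tau\le1+\Big|\sum(\bar\zeta_i-E\bar\zeta_i)\Big|+\Big(\sum|\bar\zeta_i|^2\Big)^{1/2}.$$
Markov's inequality proves the first assertion. Integrating the tail of $H$, or arguing directly when $r=2$, gives
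$$E\{H^21(H\le\tau)\}+\tau E\{H1(H>\tau)\}\le C_r\|H\|_{(r)}^r\tau^{2-r}.$$
This proves the second assertion. The third is a union bound. ∎

To prove the theorem, fix $\theta\in\Theta\setminus B_n$ and apply the lemma with
$$\zeta=g(\cdot,\theta)/\{1+|\mu(\theta)|\},\qquad H=F,\qquad \tau=n^{1/r}\log n .$$
The event $A_n=\{\max_iF(D_i)\le\tau\}$ does not depend on $\theta$, and its probability tends to 1.

Assumption 1(i) gives $n|E\zeta|\ge c\tau(\log n)^4$. If $\Gamma\le\tau(\log n)^2$, then
$$\Big|\sum\zeta_i\Big|\Big/\Big(\sum|\zeta_i|^2\Big)^{1/2}\ge c(\log n)^2-1.$$
Proposition 1(i) and Lemma S1 therefore give
$$E\{L_n(\theta)1_{A_n}\}\le C\exp\{-c(\log n)^2\},$$
uniformly over $\theta\in\Theta\setminus B_n$. Fubini's theorem and Markov's inequality complete the proof. ∎

### S4 Proof of Theorem 2

*Reduction to $B_n$.* Lemma S1 with $\zeta_i=X_i$, and the remark after Assumption 2, give
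$$|S_n|+\|V_n\|_{\rm op}^{1/2}=O_p(n^{1/r}),\qquad \|V_n^{-1}\|_{\rm op}=O_p(n^{-1}). \tag{S10}$$
Regard $\theta$ as a function of $v=v_n(\theta)$, so that
$$\theta-\theta_0=-(nG_0)^{-1}(S_n+V_n^{1/2}v). \tag{S11}$$
By (S7), normalization does not change the order of a vanishing error. It therefore suffices to bound
$$\int(1+|v|)^k\Big|L_n(\theta)\frac{p(\theta)}{p(\theta_0)}-\ell_y(v)\Big|\,{\rm d}v. \tag{S12}$$

The Jacobian ${\rm d}v/{\rm d}\theta$ is $O_p(n^{m/2})$, and $|v|\le O_p(n)(1+|\theta|)$ uniformly in $\theta$. By Theorem 1, the contribution of the term involving $L_n$ from $\theta\notin B_n$ is $O_p(n^{-a})$ for every $a$. The same holds for $\ell_y$, since (S10) and (S11) imply that $|v|\ge(\log n)^2$ for all $\theta\notin B_n$, with probability approaching 1.

For $\theta\in B_n$, let $\Gamma_n(\theta)$ be the variable in Lemma S1 for $\zeta=g(\cdot,\theta)-g(\cdot,\theta_0)$. Put $z_i=V_n^{-1/2}g(D_i,\theta)$ and $w=-\sum z_i$. Then $L_n(\theta)=\mathcal L(z)$ and
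$$\|z-y\|+|w-v|\le J_n(\theta):=\|V_n^{-1/2}\|_{\rm op}\{\Gamma_n(\theta)+n|\mu(\theta)-G_0(\theta-\theta_0)|\}. \tag{S13}$$

*Part* (i). Let $\delta_n=n^{1/r-1}$, so that $n^{-\eta}=n^{1/r-1/s}\delta_n^\kappa$. For a large fixed $M$, let $A_n$ be the event that
$$|S_n|+\|V_n\|_{\rm op}^{1/2}\le Mn^{1/r},\qquad \|V_n^{-1/2}\|_{\rm op}\le Mn^{-1/s},$$
and that, for every integer $j\ge0$ with $2^j\delta_n\le c_0$,
$$\max_iH_{2^j\delta_n}(D_i)\le\tau_j:=MC_04^jn^{1/r}\delta_n^\kappa .$$
By Lemma S1, the last requirement fails with probability at most $\sum_j(M2^j)^{-r}$. Thus $\limsup_n{\rm pr}(A_n^{\rm c})\to0$ as $M\to\infty$, and it is enough to work on $A_n$. Constants may now depend on $M$ and the model.

Put
$$a(\theta)=1+\frac{|\theta-\theta_0|}{\delta_n},\qquad T(\theta)=\frac{\Gamma_n(\theta)}{n^{1/r}\delta_n^\kappa a(\theta)^2}.$$
For $\theta\in B_n$, apply Lemma S1 with the smallest $j\ge0$ such that $|\theta-\theta_0|\le2^j\delta_n$. Since $2^j\le2a(\theta)$, there is $c_1>0$ such that
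$$E[\exp\{c_1T(\theta)\}1_{A_n}]\le C\qquad(\theta\in B_n).$$

Let $\lambda_n=n^{m(1/r-1/s)}$. On $A_n$, we have $a(\theta)\le C(1+|v|)$ by (S11), and ${\rm d}v/{\rm d}\theta\le C\lambda_n\delta_n^{-m}$. Fubini's theorem gives
$$E\Big\{1_{A_n}\int_{\theta\in B_n}\frac{e^{c_1T}\,{\rm d}v}{(1+|v|)^{m+1}}\Big\}\le C\lambda_n\int\frac{\delta_n^{-m}\,{\rm d}\theta}{a(\theta)^{m+1}}\le C\lambda_n. \tag{S14}$$
As $c_1T\le\log\lambda_n+e^{c_1T}/\lambda_n$, it follows that
$$E\Big\{1_{A_n}\int_{\theta\in B_n}\frac{(1+T)\,{\rm d}v}{(1+|v|)^{m+1}}\Big\}\le C(1+\log\lambda_n). \tag{S15}$$

On $A_n$, Assumption 2(iii) gives $J_n\le Cn^{-\eta}a^2(1+T)$. Where $J_n\le1/4$, Proposition 1(iii) and $\eta\le1/2$ yield
$$|L_n(\theta)-\ell_y(v)|\le Cn^{-\eta}(1+T)(1+|v|)^2e^{-c|v|}.$$
By (S15), the integral of this bound against $(1+|v|)^k$ is $O_p(\varepsilon_n)$.

Where $J_n>1/4$, we have $T\ge n^{\eta/2}$ for large $n$, because $a\le1+(\log n)^5$ on $B_n$. We also have $|v|\le Cn$ and $|L_n-\ell_y|\le1$. By (S14), this region contributes
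$$O_p\{\lambda_nn^{k+m+1}\exp(-c_1n^{\eta/2})\}.$$

Finally, on $A_n$ and for $\theta\in B_n$, the prior ratio is bounded and
$$|p(\theta)/p(\theta_0)-1|\le C\delta_n^\kappa(1+|v|)\le Cn^{-\eta}(1+|v|).$$
By (S7), its effect is $O_p(n^{-\eta})$. Thus (S12) is $O_p(\varepsilon_n)$.

*Part* (ii). Let $H$ be twice the local square-integrable envelope. By dominated convergence and differentiability of $\mu$, we can choose $\omega_n\to0$ so slowly that
$$E\{H^21(H>\omega_nn^{1/2})\}=o(\omega_n^2)$$
and, for all $\theta\in B_n$,
$$E|g(D,\theta)-X|^2\le\omega_n^2,\qquad |\mu(\theta)-G_0(\theta-\theta_0)|\le\omega_n|\theta-\theta_0| .$$
Lemma S1 applies with $\tau=\omega_nn^{1/2}$, and ${\rm pr}\{\max_iH(D_i)>\tau\}\to0$.

Now put $a(\theta)=1+n^{1/2}|\theta-\theta_0|$ and
$$N_n=\{\theta\in B_n:\Gamma_n(\theta)>(n\omega_n)^{1/2}a(\theta)\}.$$
The lemma gives
$${\rm pr}\{\theta\in N_n,\ \max_iH(D_i)\le\tau\}\le C\exp\{-c\omega_n^{-1/2}a(\theta)\}.$$
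Fubini's theorem then shows that $n^{m/2}\int_{N_n}a(\theta)^k\,{\rm d}\theta=o_p(1)$. Since $V_n/n\to E(XX^{\rm T})$ and $S_n=O_p(n^{1/2})$, the ratio $a(\theta)/(1+|v|)$ and its reciprocal are uniformly $O_p(1)$. Hence $N_n$ contributes $o_p(1)$ to (S12).

On $B_n\setminus N_n$, (S13) gives $J_n\le o_p(1)(1+|v|)$ uniformly. By Proposition 1(iii), $L_n-\ell_y$ tends to zero in probability on this set, uniformly for bounded $v$. The law of large numbers for $H^2$ bounds $\sup_{B_n}\|z\|$ by a constant with probability approaching 1. Proposition 1(i) then gives $L_n\le Ce^{-c|v|}$ throughout $B_n\setminus N_n$, again with probability approaching 1. Together with continuity of the prior, these facts show that (S12) is $o_p(1)$.

Finite variance implies $\max|y_i|=o_p(1)$, and so $\rho_n=o_p(1)$. The normal approximation follows from (1) and $n\Sigma_n\to\Sigma_0$ in probability. ∎

### S5 Proofs of Propositions 3 and 4

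*Proposition* 3. Put
$$Z_n(\theta)=\sum\{g(D_i,\theta)-X_i-\mu(\theta)\},$$
and truncate the increments where $\Lambda>\tau=Mn^{1/r}$, with $M$ large. For functions that vanish at $\theta_0$ and have Lipschitz coefficient $\bar\Lambda$, the expected supremum of their centred sum over $|\theta-\theta_0|\le\delta$ is at most $C\delta(nE\bar\Lambda^2)^{1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). With the moment bounds in Lemma S1, this gives, for all sufficiently small $\delta$,
$$E\Big[1\{\max_i\Lambda(D_i)\le\tau\}\sup_{|\theta-\theta_0|\le\delta}|Z_n(\theta)|\Big]\le C\tau\delta .$$

Sum these bounds over $\delta=2^j\delta_n$, $j\ge0$, with weights $2^{-3j/2}$. With $a(\theta)=1+|\theta-\theta_0|/\delta_n$, we obtain
$$|Z_n(\theta)|\le O_p(n^{1/r}\delta_n)\,a(\theta)^{3/2}\le o_p(n^{1/r})\,a(\theta),$$
uniformly on a fixed neighbourhood of $\theta_0$.

The identity $S_n+n\mu(\hat\theta_n)+Z_n(\hat\theta_n)=0$ and Assumption 1(i) now imply $a(\hat\theta_n)=O_p(1)$. Using the identity again,
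$$|v_n(\hat\theta_n)|\le\|V_n^{-1/2}\|_{\rm op}\{|Z_n(\hat\theta_n)|+C_0n|\hat\theta_n-\theta_0|^{1+\kappa}\}=O_p(n^{-\eta}).$$
Proposition 1(ii), with $z=y$, bounds the effect of this shift on $q_n$. ∎

*Proposition* 4. Let $D$ have two independent symmetric stable coordinates with indices $r$ and $s$, where index 2 means normal. Take $\Theta=\mathbb R^2$ and $\theta_0=0$. For $j=0,1$, define model $j$ by
$$\Phi_j(\theta)=(\theta_1,\ \theta_2+j|\theta_1|^{1+\kappa}),\qquad g(D,\theta)=D-\Phi_j(\theta),\qquad p=p_{0,I}\circ\Phi_j .$$
Each $\Phi_j$ preserves Lebesgue measure. Assumptions 1 and 2(ii)–(iii) hold with $F=1+|D|$, $H_\delta=2\delta$ and $G_0=-I$.

The diagonal entries of $V_n$ have exact orders $n^{2/r}$ and $n^{2/s}$. Its off-diagonal entry is $o_p(n)$ by the law of large numbers. Since $1/r+1/s\ge1$, Assumption 2(i) holds.

The two models have the same $q_n$. The posterior in model 1 is the image of the posterior in model 0 under
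$$(\theta_1,\theta_2)\mapsto(\theta_1,\ \theta_2-|\theta_1|^{1+\kappa}).$$
Suppose that $\mathcal E_{n,0}=o_p\{\min(1,n^{-\eta})\}$ in both models.

By (S7), projections of $f_y$ onto unit vectors have uniformly bounded densities and exponential tails. It follows from (S11) that, for some $M$ and all large $n$, with probability at least $1/2$ the posterior in model 0 gives mass at least $1/2$ to
$$\{|\theta_1|\ge n^{1/r-1}/M,\ |\theta_2|\le Mn^{1/s-1}\}.$$
The function
$$\arctan(n^{1-1/s}\theta_2)-\arctan\{n^{1-1/s}(\theta_2-|\theta_1|^{1+\kappa})\}$$
is nonnegative everywhere and is at least $c\min(1,n^{-\eta})$ on this set. So, with probability at least $1/2$, the two posterior expectations of the bounded function $\arctan(n^{1-1/s}\theta_2)$ differ by at least $c\min(1,n^{-\eta})/2$. This contradicts the triangle inequality through $q_n$. ∎

### S6 Proofs of Theorems 3 and 4 and Corollary 1

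*Theorem* 3. The $L^1$ distance and the normal family are invariant under invertible affine maps. The first assertion therefore follows from (2) and Theorem 2(i) with $k=0$.

For the second, use (1) and Theorem 2(i) with $k=1$, together with
$$\int v(v^{\rm T}y_i)^3p_{0,I}(v)\,{\rm d}v=3h_iy_i .$$
These give $v_n(\theta_n^*)=\sum h_iy_i+O_p(\sum h_i^2+\varepsilon_n)$, which rearranges to the stated formula. ∎

*Theorem* 4. Order arrays by decreasing norm, padding finite ones with zeros, and let $x^{(n)}$ consist of the $X_i/a_n$. Under $q_n$, the variable in the theorem has density $f_{x^{(n)}}(\cdot-S_n/a_n)$.

Condition (3) implies that the point process of the $X_i/a_n$ converges to the Poisson process with intensity $\nu$ (Resnick, 2007, Ch. 6). Since $\nu$ gives no mass to spheres, the ordered points of norm exceeding any fixed $\delta$ converge jointly with their sum. The centring constants of these sums converge because $\alpha>1$. As $\alpha<2$, Karamata's theorem gives
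$$\lim_{\delta\downarrow0}\limsup_n\,na_n^{-2}E\{|X|^21(|X|\le\delta a_n)\}=0 .$$
This controls both the squared norm of the rest of the array and the variance of its centred sum. Hence $(x^{(n)},S_n/a_n)$ converges in distribution to $(\xi,S)$, with arrays carrying the norm $\|\cdot\|$.

Almost surely $\xi$ spans $\mathbb R^m$, because the directions of its infinitely many points are independent draws from a law not concentrated on a hyperplane. Linear invariance and Proposition 1(i)–(ii) show that $(x,b)\mapsto f_x(\cdot-b)$ is continuous into $L^1$ at every spanning $x$. The continuous mapping theorem and Theorem 2(i) give the convergence. The limit is not normal by (2), since $\rho>0$ for every standardized array. ∎

*Corollary* 1. Put $\alpha=1+\beta$. Then
$${\rm pr}(R/\pi>x)=E\{\pi1(\pi<1/x)\}\sim(b\beta/\alpha)x^{-\alpha}.$$
Conditional independence gives
$${\rm pr}(X>x)=E[\pi\,{\rm pr}(Y=1\mid\pi)1\{\pi<(1-\theta_0)/x\}],$$
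with a similar formula for the lower tail. Hence $x^\alpha{\rm pr}(\pm X>x)\to c_\pm$, where $c_++c_->0$.

By the classical stable limit theorem and weak laws of large numbers, $V_n$ has exact order $n^{2/\alpha}$ if $\alpha<2$, exact order $n\log n$ if $\alpha=2$, and exact order $n$ if $\alpha>2$.

Take $F=R/\pi$, $H_\delta=\delta R/\pi$ and $\kappa=1$. Assumptions 1 and 2 hold with $r=s=\alpha$ when $\alpha<2$, and with $r=s=2$ when $\alpha>2$. When $\alpha=2$, they hold with $s=2$ and any $r\in(4/3,2)$. Theorem 2(i) gives the column for $\mathcal E_{n,0}$.

For $\alpha<3$, $n^{-3/\alpha}\sum X_i^3$ converges to a nondegenerate stable law, which has no atom at zero. Also $\sum X_i^4=O_p(n^{4/\alpha})$. Thus
$$\rho_n=V_n^{-3/2}\Big|\sum X_i^3\Big|+V_n^{-2}\sum X_i^4$$
has exact order $1$, $(\log n)^{-3/2}$ or $n^{3/\alpha-3/2}$ in the first three rows, respectively. In each case it dominates $\varepsilon_n$. For $\alpha>3$, we have $\rho_n\le2\sum|y_i|^3=O_p(n^{-1/2})$. Theorem 3 gives the column for $\mathcal N_n$. ∎

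## References

Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15**, 724–31.

Chen, X., Linton, O. & Van Keilegom, I. (2003). Estimation of semiparametric models when the criterion function is not smooth. *Econometrica* **71**, 1591–608.

Chernozhukov, V. & Hong, H. (2003). An MCMC approach to classical estimation. *J. Economet.* **115**, 293–346.

Chib, S., Shin, M. & Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. *J. Am. Statist. Assoc.* **113**, 1656–68.

Fang, K.-T. & Mukerjee, R. (2006). Empirical-type likelihoods allowing posterior credible sets with frequentist validity: Higher-order asymptotics. *Biometrika* **93**, 723–33.

Hjort, N. L., McKeague, I. W. & Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–111.

Kang, J. D. Y. & Schafer, J. L. (2007). Demystifying double robustness: A comparison of alternative strategies for estimating a population mean from incomplete data. *Statist. Sci.* **22**, 523–39.

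Khan, S. & Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78**, 2021–42.

Kim, E., MacEachern, S. N. & Peruggia, M. (2023). Regularized exponentially tilted empirical likelihood for Bayesian inference. arXiv:2312.17015.

Knight, K. (1989). On the bootstrap of the sample mean in the infinite variance case. *Ann. Statist.* **17**, 1168–75.

Ma, X. & Wang, J. (2020). Robust inference using inverse probability weighting. *J. Am. Statist. Assoc.* **115**, 1851–60.

Maller, R. A. (1993). Quadratic negligibility and the asymptotic normality of operator normed sums. *J. Mult. Anal.* **44**, 191–219.

Owen, A. B. (2001). *Empirical Likelihood*. New York: Chapman & Hall/CRC.

Peng, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Ann. Statist.* **32**, 1192–214.

Resnick, S. I. (2007). *Heavy-Tail Phenomena*. New York: Springer.

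Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. *Biometrika* **92**, 31–46.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. verw. Geb.* **4**, 10–26.

Tang, R. & Yang, Y. (2022). Bayesian inference for risk minimization via exponentially tilted empirical likelihood. *J. R. Statist. Soc.* B **84**, 1257–86.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Yiu, A., Goudie, R. J. B. & Tom, B. D. M. (2020). Inference under unequal probability sampling with the Bayesian exponentially tilted empirical likelihood. *Biometrika* **107**, 857–73.

Zhao, P., Ghosh, M., Rao, J. N. K. & Wu, C. (2020). Bayesian empirical likelihood inference with complex survey data. *J. R. Statist. Soc.* B **82**, 155–74.

Zhao, W. & Tang, R. (2026). Subsampled pseudo-posteriors for scalable Bayesian moment-condition inference. arXiv:2609.05308.

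Zhong, X. & Ghosh, M. (2016). Higher-order properties of Bayesian empirical likelihood. *Electron. J. Statist.* **10**, 3011–44.
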